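\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{Nearly Tight Dynamic Ranges for the Generalized Chinese Remainder Theorem with Any Known Number of Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Chinese remainder theorem (CRT) recovers $L$ distinct integers from their residue sets modulo $K$ moduli, where $L$ is known and the sets show neither order nor multiplicity. Its largest dynamic range is known for $L=2$. For larger $L$ and moduli at most $m$, the available guarantees are of order at most $m^{\lceil K/L\rceil}$. Let $\kappa=(L+1)/2$, except that $\kappa=2$ for $L=2$ and $\kappa=3$ for $L=4$. For fixed $K$ and $L$, we prove that the best possible range lies between $m^{K/\kappa-o(1)}$ and $(L+7)m^{\lceil K/\kappa\rceil}$. Thus, for each positive integer $s$, the range can grow faster than $m^s$ if and only if $K>\kappa s$. For large $L$ this is about half the number of moduli previously required. Almost all choices of sufficiently many large primes of comparable size have a nearly optimal exponent. For suitable random moduli of polynomial bit length, we reach such an exponent in polynomial time. Finally, we show that sufficiently large powers of fixed distinct primes are robust without a common factor. Under remainder errors at most $\tau$, integers more than $8L\tau$ apart are estimated within $3\tau$, over a range that is optimal up to $m^{o(1)}$ when $K/\kappa$ is an integer.
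\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a sum of $L$ complex tones is undersampled, the peaks of its spectrum show the frequencies only modulo the sampling rate. They do not show which tone produced a given peak, or how many tones share it. Recovering the frequencies from several such residue sets is the generalized Chinese remainder problem \cite{Arazi}, \cite{Xia99}. Its basic parameter is the dynamic range, the length of the longest interval in which any $L$ distinct integers are determined by their residue sets.

Let $\Gamma$ be the product of $K$ pairwise co-prime moduli. The ranges guaranteed in \cite{Xia99}, \cite{LiaoXia} come from a pigeonhole argument and are roughly $\Gamma^{1/L}$. The multidimensional theory \cite{GuoXia} uses the same argument. For $L=2$, the exact range was found in \cite{Wang15}. Li, Xia, Wang, and Wang \cite{Li} extended it to moduli with a common factor $M$ and obtained a robust reconstruction for errors below $M/8$. Robust methods for general $L$ followed in \cite{Xiao18}, \cite{Xiao21}. The latter tolerates errors below $M/4$, over a range of about $M$ times the product of $\lceil K/L\rceil$ co-prime factors. As noted in \cite{Xiao21}, a tight range has been known only for two integers. One obstacle, pointed out in \cite{Li}, is that a residue set reveals its multiplicities when $L=2$ but not when $L\ge3$.

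In this paper, we show that the exponent $1/L$ can be improved for every $L\ge3$, and we find the correct one. Define
\begin{equation}\label{kappa}
\kappa=\begin{cases}2,&L=2,\\ 3,&L=4,\\ (L+1)/2,&\text{otherwise.}\end{cases}
\end{equation}
No $K$ moduli of size at most $m$ have a range above $(L+7)m^{\lceil K/\kappa\rceil}$, and suitable ones reach $m^{K/\kappa-o(1)}$ as $m\to\infty$ (Theorem \ref{main}). For sufficiently many large random primes of comparable size, the range is $\Gamma^{1/\kappa}$ up to an arbitrarily small change in the exponent (Theorem \ref{typical}). For large $L$ this is almost the square of the earlier range. For suitable random moduli, Theorem \ref{algo} gives a polynomial-time reconstruction. Theorem \ref{robust} treats large powers of fixed primes, which are explicit, and allows remainder errors when the integers are separated. These results are asymptotic. The size thresholds in Theorems \ref{typical} and \ref{algo} are large, and the one in Theorem \ref{robust} is ineffective.

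The number $2/(L+1)$ appears in the work of D'yachkov \emph{et al.} \cite{DPSV} as a random coding bound for separable codes. That proof uses independent codewords and discards the bad ones. Neither is possible here, since remainders are additive and every integer of an interval must be allowed. In fact, that rate is not attained by remainders when $L=2$ or $4$. We instead turn an ambiguity into a point configuration in a rational vector space, and then exclude the configuration by a dimension count. The inequality linking the two steps is a subspace design condition, a notion used for list decoding and list recovery in \cite{GK}, \cite{BCDZ}. We establish it by an elementary argument for random primes, and by the Subspace Theorem \cite{Bilu} for prime powers. The lattice in our algorithm is of the type introduced for noisy Chinese remaindering in \cite{BN}.

Section \ref{sec2} states the problem. Section \ref{sec3} treats error-free residue sets and Section \ref{sec4} treats erroneous ones. Section \ref{sec5} applies the results to frequency determination, and Section \ref{sec6} concludes. Three lemmas are proved in the Appendix.

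\section{Problem Description}\label{sec2}

Throughout, $L\ge2$ is known and $\Z_D=\{0,\ldots,D-1\}$. For an $L$-set $\A=\{N_1<\cdots<N_L\}$ of integers and moduli $m_1,\ldots,m_K$, the residue sets are
$$
R_k(\A)=\{N_l\bmod m_k:\ l=1,\ldots,L\},\qquad k=1,\ldots,K.
$$
A repeated remainder is listed once. For an integer $\tau\ge0$, erroneous residue sets of $\A$ are sets of the form
\begin{equation}\label{err}
\tilde R_k=\{(N_l+\Delta r_{l,k})\bmod m_k:\ l=1,\ldots,L\},\qquad \Delta r_{l,k}\in\Z,\quad |\Delta r_{l,k}|\le\tau .
\end{equation}
We write $\mathcal M=\{m_1,\ldots,m_K\}$ and $\Gamma=\prod_km_k$. The following notion of range is the one used in \cite{Li}.

\begin{definition}
The dynamic range $D_L(\mathcal M)$ is the largest $D$ such that no two different $L$-subsets $\A,\B$ of $\Z_D$ have $R_k(\A)=R_k(\B)$ for all $k$. We let $F_L(K,m)$ be the maximum of $D_L(\mathcal M)$ over all choices of $K$ moduli not exceeding $m$, co-prime or not.
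\end{definition}

The classical bound has a short proof. If $\A$ and $\B$ have the same residue sets and $a\in\A\setminus\B$, then each modulus divides one of the $L$ nonzero numbers $a-b$, $b\in\B$. For pairwise co-prime moduli this gives $D_L(\mathcal M)\ge\Gamma^{1/L}$. The argument ignores the fact that an element of $\B\setminus\A$ must be hidden at the same time. Our gain comes from this second requirement.

We shall often use that, by (\ref{kappa}), $1/\kappa\le\min\{1/2,\,2/(L+1)\}$.

\section{Generalized CRT for $L$ Integers with Error-Free Residue Sets}\label{sec3}

\subsection{The Largest Dynamic Range}

\begin{theorem}\label{main}
Fix $L\ge2$ and $K\ge1$. As $m\to\infty$,
$$
m^{K/\kappa-o(1)}\le F_L(K,m)\le(L+7)\,m^{\lceil K/\kappa\rceil}.
$$
The upper bound holds for every $m$.
\end{theorem}

\begin{theorem}\label{typical}
Let $0<\varepsilon<1$, $K\ge20L/\varepsilon$, and $P\ge\max\{K^4,\,3^{2560L^3/\varepsilon^2}\}$. Draw $m_1,\ldots,m_K$ independently and uniformly from the primes in $(P,2P]$. With probability at least $1-2^{-K}-P^{-1/4}$, they are distinct and
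$$
P^{(1-\varepsilon)K/\kappa}\le D_L(\mathcal M)\le P^{(1+\varepsilon)K/\kappa}.
$$
\end{theorem}

For fixed $L$ and $\varepsilon$, the moduli in Theorem \ref{typical} can be polylogarithmic in the range.

We begin with the upper bound. We include errors and a spacing parameter $S$ for use in Section \ref{sec4}.

\begin{lemma}\label{converse}
Let $s,S\ge1$ and $\tau\ge0$ be integers. Suppose that $K\le\kappa s$ and that all moduli are at most $m$. Put $g=\lceil m/(\tau+1)\rceil^s$. Then two different $L$-sets of multiples of $S$ in $[0,(L+7)Sg]$ can produce the same erroneous residue sets (\ref{err}).
\end{lemma}

\begin{IEEEproof}
We construct the sets in units of $S$. Call an integer $x$ \emph{small on} $I\subseteq\{1,\ldots,K\}$ if $Sx$ is within $\tau$ of a multiple of $m_k$ for each $k\in I$. Let $q=\lceil m/(\tau+1)\rceil$, and cut each $\Z_{m_k}$ into at most $q$ runs of at most $\tau+1$ residues. By pigeonhole, any finite $X\subset\Z$ has a subset of size at least $|X|/q^{|I|}$ all of whose differences are small on $I$. In particular, for every positive integer $t$,
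\begin{equation}\label{pigeon}
|I|\le s\quad\Longrightarrow\quad\text{at least $t$ integers in $[1,tg]$ are small on $I$.}
\end{equation}
By repeating moduli, we may assume that $K=\lfloor\kappa s\rfloor$.

\noindent\textbf{Case 1:} $L\in\{2,4\}$.

Split the indices into $\kappa$ groups of size $s$. By (\ref{pigeon}), choose a positive $x_i$ small on the $i$th group, with $x_1\le g$, $x_2\le2g$, and $x_2\ne x_1$. If $L=4$, choose $x_3\le5g$ outside $\{x_1,x_2,x_1+x_2,|x_1-x_2|\}$. The $2^\kappa=2L$ subset sums are distinct and at most $8g$. Let $\A$ contain the sums with an even number of terms, and let $\B$ contain the others. For $k$ in the $i$th group, inserting or deleting the term $x_i$ is a bijection from $\A$ to $\B$ that moves each remainder by at most $\tau$. So both sets can produce the error-free residue sets of $\A$.

\noindent\textbf{Case 2:} $L=2j+1$.

Here $K=(j+1)s$. Choose $b\in[1,g]$ small on a set $I_0$ of $s$ indices, and split the other indices into $j$ groups of size $s$. By (\ref{pigeon}), choose successively $x_i,x_i'\in[1,(L+1)g]$ small on the $i$th group, so that the numbers $0,b,x_i,b+x_i'$ are all distinct. Put
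$$
\C=\{x_i,\ b+x_i':\ i=1,\ldots,j\},\qquad \A=\C\cup\{0\},\qquad\B=\C\cup\{b\}.
$$
For $k\in I_0$, both sets can produce the residue set of $\A$. For $k\notin I_0$, both can produce that of $\C$.

\noindent\textbf{Case 3:} $L=2j+2\ge6$.

Here $K=(j+1)s+h$ with $h=\lfloor s/2\rfloor$. Take disjoint index sets $I_1,\ldots,I_4$ of size $h$ and $I_5$ of size $s-2h$. Let $X=\Z_{3g}$, and let $\beta(I)$ be the largest size of a subset of $X$ whose differences are small on $I$. Relabel so that $\beta(I_1\cup I_2)\le\beta(I_3\cup I_4)$, and put $I_0=I_3\cup I_4\cup I_5$. There are $X_1,X_2,Y\subseteq X$ with differences small on $I_1,I_2,I_0$, respectively, such that
$$
|X_1|,\ |X_2|\ge3g/q^h,\qquad |Y|\ge\beta(I_3\cup I_4)/q^{s-2h}.
$$
If $x_1+x_2=x_1'+x_2'$ with $x_i,x_i'\in X_i$, then $x_1-x_1'$ is small on $I_1\cup I_2$. So each element of $X_1+X_2$ has at most $\beta(I_1\cup I_2)$ representations, and
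$$
|X_1+X_2|\,|Y|\ge9g^2/q^s=9g>|X_1+X_2+Y|.
$$
Hence some nonzero difference $b$ of $Y$ is also a difference of $X_1+X_2$. This gives integers $b\neq0$ and $c$, with $|b|,|c|<3g$, such that $b$ is small on $I_0$, $c$ is small on $I_1$, and $b-c$ is small on $I_2$.

If $c\notin\{0,b\}$, put $c$ in $\C$ and proceed as in Case 2. Use the $x_i$ for the $js$ indices outside $I_0\cup I_1$, and the $b+x_i'$ for the $js$ indices outside $I_0\cup I_2$. If $c\in\{0,b\}$, then $b$ is small on $s+h$ indices. Proceed as in Case 2 with the remaining $js$ indices, and add to $\C$ any unused integer in $[1,L+1]$.

In Cases 2 and 3, all points lie in $[-3g,(L+4)g]$. A common translation completes the proof.
\end{IEEEproof}

\textbf{Example 1.} For $L=5$ and $\mathcal M=\{3,5,7\}$, Case 2 with $b=7$ gives $\{0,3,5,10,12\}$ and $\{3,5,7,10,12\}$, which have the same residue sets.

For the lower bound, we replace integers by vectors and moduli by subspaces.

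\begin{definition}
Let $(y_u)$ be a finite family of points in a vector space over $\Q$. Subspaces $U_k$, with positive weights $\omega_k$ summing to $1$, are \emph{$\rho$-spread} on these points if
\begin{equation}\label{spread}
\sum_k\omega_k\dim(W\cap U_k)\le\rho\dim W
\end{equation}
for every subspace $W$ spanned by differences $y_u-y_v$.
\end{definition}

One should think of $U_k$ as the multiples of $m_k$ and of $\rho$ as $\log D/\log\Gamma$. For $\dim W=1$, (\ref{spread}) then says that a small nonzero integer is divisible by few moduli. This is all that the classical bound uses. The next lemma, proved in Appendix A, uses all dimensions and is the main step.

\begin{lemma}\label{geom}
Let $A,B$ be disjoint vertex sets of size $L$, with a point $y_u$ assigned to each vertex $u$. For each $k$, let $E_k$ be a bipartite graph between $A$ and $B$ without isolated vertices, and let $U_k$ be the span of the vectors $y_a-y_b$, $ab\in E_k$. Call $u$ and $v$ \emph{tied} if $y_u=y_v$ and they are connected in $\bigcup_{k\in I}E_k$ for some $I$ such that the sum $\sum_{k\in I}U_k$ is direct.

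Suppose that the $U_k$ are $\rho$-spread with $\rho<1/\kappa$, and that no two distinct vertices on the same side are tied. Then there is a bijection from $A$ to $B$ that sends each vertex to a vertex tied to it.
\end{lemma}

Random primes provide such a vector model for all small integer vectors at once. This is proved in Appendix B.

\begin{lemma}\label{model}
Let $n\ge2L$ and $H\ge1$ be integers, let $0<\varepsilon<1$, and let $\F=\{f\in\Z^n:\max_i|f_i|\le H\}$. Suppose that
$$
t\ge10n/\varepsilon,\qquad P\ge\max\big\{t^4,\ (3H)^{320n^3/\varepsilon^2}\big\},\qquad X=P^{1+(1-\varepsilon)t/\kappa}.
$$
Draw $p_1,\ldots,p_t$ independently and uniformly from the primes in $(P,2P]$. There is $\rho<1/\kappa$ such that, with probability at least $1-2^{-t}-P^{-1/4}$, the primes are distinct and the following holds. For every $\mathbf x\in\Z^n\cap[-X,X]^n$, there are a linear map $y$ on $\Q^n$ and a nonempty $J\subseteq\{1,\ldots,t\}$ such that:

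\noindent 1) $y(f)=0$ implies $f\cdot\mathbf x=0$;

\noindent 2) the spaces $U_k=\operatorname{span}\{y(f):f\in\F,\ p_k\mid f\cdot\mathbf x\}$, $k\in J$, with equal weights, satisfy (\ref{spread}) for every $W$ spanned by elements of $y(\F)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{typical}]
Apply Lemma \ref{model} with $n=2L$, $H=1$, and $t=K$. Suppose that $L$-sets $\A,\B\subseteq[0,X]$ have the same residue sets. Let $\mathbf x$ list the elements of $\A$ followed by those of $\B$. Regard its positions as vertices, and let $y_u$ be the image of the $u$th unit vector. For $k\in J$, let $E_k$ join positions on opposite sides whose entries are congruent modulo $m_k$.

No vertex of $E_k$ is isolated. By 2), the spans of the edge vectors are $\rho$-spread. By 1), tied vertices carry equal integers, so no two on the same side are tied. Lemma \ref{geom} now gives $\A=\B$, which proves the lower bound.

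Lemma \ref{converse} with $\tau=0$ and $S=1$ gives $D_L(\mathcal M)\le(L+7)(2P)^{K/\kappa+1}$. Since $\varepsilon K/\kappa\ge20$, both $2(L+7)P$ and $2^{K/\kappa}$ are at most $P^{\varepsilon K/(2\kappa)}$. The upper bound follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
The upper bound is Lemma \ref{converse} with $s=\lceil K/\kappa\rceil$, $\tau=0$, and $S=1$. For the lower bound, fix $\varepsilon$, and put $e=\lceil20L/\varepsilon\rceil$ and $P=m^{1/e}/2$. For large $m$, Theorem \ref{typical} supplies $eK$ distinct primes in $(P,2P]$ with range at least $P^{(1-\varepsilon)eK/\kappa}$. Multiply them in groups of $e$ to obtain $K$ moduli not exceeding $m$. A residue set modulo a product determines the residue sets modulo its factors. Hence $F_L(K,m)\ge(m/2^e)^{(1-\varepsilon)K/\kappa}$, and $\varepsilon$ is arbitrary.
\end{IEEEproof}

\textbf{Example 2.} Pairwise co-primality alone does not give this range. For $T\equiv1\pmod6$, the four moduli in $\mathcal M=\{T,T+6,T+12,T+18\}$ are pairwise co-prime. The $5$-sets $\mathcal M\cup\{0\}$ and $\mathcal M\cup\{2T+18\}$ have the same residue sets, so $D_5(\mathcal M)\le2T+18$. By Theorem \ref{main}, four well-chosen moduli of no greater size reach $T^{4/3-o(1)}$.

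\subsection{A Polynomial-Time Generalized CRT Algorithm}

The input consists of pairwise co-prime moduli, the numbers $L$ and $D$, and the sets $R_k=R_k(\A)$.

\noindent\textbf{Step 1} Form the lattice of all vectors $(u_1,\ldots,u_K,x/D)$, where $x\in\Z$, each $u_k=(u_{k,r})_{r\in R_k}$ is an integer vector, and
$$
x\equiv\sum_{r\in R_k}u_{k,r}\,r\pmod{m_k},\qquad k=1,\ldots,K.
$$
The traditional CRT provides a basis.

\noindent\textbf{Step 2} Compute an LLL-reduced basis $b_1,b_2,\ldots$ \cite{LLL}, with Gram--Schmidt vectors $b_i^*$. Let $h$ be the largest index with $\|b_h^*\|^2\le K+1$, and let $G$ be the rational span of $b_1,\ldots,b_h$.

\noindent\textbf{Step 3} By linear algebra, find indices $k_1,k_2,k_3$, not necessarily distinct, such that $u_{k_1}=u_{k_2}=u_{k_3}=0$ implies $x=0$ on $G$.

\noindent\textbf{Step 4} For each $(r_1,r_2,r_3)\in R_{k_1}\times R_{k_2}\times R_{k_3}$, look for a vector of $G$ in which each $u_{k_i}$ is the indicator vector of $r_i$. If one exists, its value $x$ is unique. Keep $x$ if $x\in\Z_D$ and $x\bmod m_k\in R_k$ for all $k$.

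\noindent\textbf{Step 5} Output an $L$-subset of the kept integers whose residue sets are $R_1,\ldots,R_K$.

\begin{theorem}\label{algo}
Let $K\ge2$, $0<\varepsilon<1$, $n=KL+1$, $e=\lceil10n/(\varepsilon K)\rceil$, and $P\ge2^{1000n^5/\varepsilon^2}$. Let each $m_k$ be a product of $e$ primes, with all $eK$ primes drawn independently and uniformly from those in $(P,2P]$. With probability at least $1-2^{-eK}-P^{-1/4}$ over the moduli, the algorithm recovers every $L$-subset of $\Z_D$ for every $D\le P^{(1-\varepsilon)eK/\kappa}$, in deterministic time polynomial in $K$, $L$, and $\log\Gamma$.
\end{theorem}

Here $\Gamma\le(2P)^{eK}$, so the exponent is again nearly $1/\kappa$. The moduli need only polynomially many bits in $K$, $L$, and $1/\varepsilon$. To bound the number of false candidates, we use the following lemma, proved in Appendix C.

\begin{lemma}\label{cover}
Let $T$ and $C$ be disjoint finite sets with $|T|=j\ge1$, and let the $U_k$ be $\rho$-spread on points $(y_u)_{u\in T\cup C}$. Suppose that, for each $k$, every $u\in T$ is assigned a partner $v\in T\cup C$ with $y_u-y_v\in U_k\setminus\{0\}$. Suppose also that distinct elements of $T$ with the same point have different partners. Then
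$$
j\le\rho\big(|C|+j(j-1)\big).
$$
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{algo}]
Assume the event of Lemma \ref{model} with $t=eK$ and $H=4^{n^2}$. We pad vectors with zeros to length $n$ when necessary. The proof of Theorem \ref{typical} shows that $\A$ is the only $L$-subset of $\Z_D$ with the given residue sets.

The lattice has rank at most $n$. Each $N_l$, together with the indicator vectors of its remainders, gives a lattice vector of squared norm at most $K+1$. A lattice vector outside $G$ has norm at least $\min_{i>h}\|b_i^*\|$. So the $L$ true vectors lie in $G$. The LLL inequality $\|b_i\|^2\le2^{h-1}\|b_h^*\|^2$ gives $\|b_i\|\le2^n$ for $i\le h$.

We next show that Step 3 succeeds. Identify $G$ with $\Q^h$ through its basis. Apply Lemma \ref{model} to the vector $\mathbf x$ of the $x$-values of $b_1,\ldots,b_h$, which are at most $2^nD\le X$ in absolute value. Each $u_k$ is now an integer matrix with at most $L$ rows and entries bounded by $2^n$. By Cramer's rule, every intersection of their kernels is spanned by vectors in $\F$. An integer vector $f\in\ker u_k$ satisfies $m_k\mid f\cdot\mathbf x$. Hence $Z_k=y(\ker u_k)$ lies in $U_i$ whenever $p_i\mid m_k$.

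Put $W_0=y(\Q^h)$. Since $\dim Z_k\ge\dim W_0-L$ for all $k$, (\ref{spread}) gives $\dim W_0\le L/(1-\rho)<2L$. By (\ref{spread}) again, we can choose $k_1,k_2,k_3$ successively so that
$$
W_i=y(\ker u_{k_1}\cap\cdots\cap\ker u_{k_i})\subseteq W_{i-1}\cap Z_{k_i}
$$
has dimension at most $\rho\dim W_{i-1}$. As $\rho<\min\{1/2,2/(L+1)\}$, we obtain $\dim W_1\le3$, $\dim W_2\le1$, and $W_3=0$. By property 1), these indices meet the condition of Step 3.

Whichever valid indices are found, Step 4 keeps at most $L^3$ integers, including all of $\A$. Suppose that it keeps three integers outside $\A$. Each is congruent to an element of $\A$ modulo every prime. Apply Lemma \ref{model} to these $L+3$ integers, and then Lemma \ref{cover} with $j=3$. This gives
$$
3\le\rho(L+6)<\frac{2(L+6)}{L+1},
$$
and so $L\le8$. Step 5 therefore tests at most $\binom{L+2}{2}$ subsets when $L\ge9$, and a bounded number when $L\le8$. All other steps take polynomial time.
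\end{IEEEproof}

\section{A Robust Generalized CRT for $L$ Integers}\label{sec4}

\subsection{Remainders with Errors}

Call an $L$-set \emph{separated} if any two of its elements are more than $8L\tau$ apart. When $\tau=0$, every $L$-set is separated. We write $\Delta=\tau+1$.

\begin{theorem}\label{robust}
Fix $L\ge2$, distinct primes $p_1,\ldots,p_K$, and $\varepsilon>0$. There is $\Gamma_0$ with the following property. Let each $m_k$ be a power of $p_k$, with $\Gamma\ge\Gamma_0$. Let $0\le\tau<\min_km_k$ and
\begin{equation}\label{range}
D\le\Delta\left(\Gamma/\Delta^K\right)^{1/\kappa}\Gamma^{-\varepsilon}.
\end{equation}
If separated sets $\{a_1<\cdots<a_L\}$ and $\{b_1<\cdots<b_L\}$ in $\Z_D$ can produce the same erroneous residue sets, then $|a_l-b_l|\le6\tau$ for all $l$.
\end{theorem}

In particular, $D_L(\mathcal M)\ge\Gamma^{1/\kappa-o(1)}$ for these explicit moduli. The same moduli serve every error level, and they have no common factor. The constant $\Gamma_0$ is ineffective, because we use the following theorem of Schmidt and Schlickewei; see \cite[Theorem 2.3]{Bilu}.

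\emph{Subspace Theorem:} Let $n\ge2$, and let $\Sigma$ consist of $\infty$ and finitely many primes. For each $p\in\Sigma$, let $f_{1,p},\ldots,f_{n,p}$ be linearly independent linear forms in $n$ variables with rational coefficients. For every $\eta>0$, the nonzero $\mathbf x\in\Z^n$ satisfying
$$
\prod_{p\in\Sigma}\prod_{i=1}^n|f_{i,p}(\mathbf x)|_p\le\|\mathbf x\|_\infty^{-\eta}
$$
lie in finitely many proper subspaces of $\Q^n$. Here $|p|_p=1/p$, and $|\cdot|_\infty$ is the usual absolute value.

\begin{IEEEproof}[Proof of Theorem \ref{robust}]
Suppose that there is a sequence of counterexamples with $\Gamma\to\infty$. To avoid passing repeatedly to subsequences, fix a nonprincipal ultrafilter on its index set. All statements below are meant to hold on a set in the ultrafilter, and sequences that agree on such a set are identified. Bounded sequences then have limits, and objects with finitely many possible values are constant.

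\noindent\textbf{1) The vector space.}

Separation implies $D\ge\Delta$, and (\ref{range}) implies $D\le\Gamma^2$. Put
$$
w_k=\lim\frac{\log(m_k/\Delta)}{\log\Gamma}\ge0,\qquad \lambda=\lim\frac{\log(D/\Delta)}{\log\Gamma}\ge0,\qquad w=\sum_kw_k .
$$
By (\ref{range}), $\lambda\le w/\kappa-\varepsilon$. Thus $w>0$ and $\rho=\lambda/w<1/\kappa$. From now on, use only the indices $k$ with $w_k>0$, and give them the weights $\omega_k=w_k/w$.

Among sequences of rational numbers, let $\mathcal D$ be the $\Q$-vector space of those that are $O(D)$. Let $\mathcal S\subseteq\mathcal D$ consist of those that are $O(\Delta)$. Write $y(x)$ for the image of $x$ in $\mathcal D/\mathcal S$. Let $\mathcal U_k$ be the span of the images of the sequences $z\in\mathcal D$ with $z\in m_k\Z$. Since $m_k/\Delta\to\infty$,
\begin{equation}\label{vanish}
z\in m_k\Z\ \text{ and }\ y(z)=0\quad\Longrightarrow\quad z=0 .
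\end{equation}

\noindent\textbf{2) The $\mathcal U_k$ satisfy (\ref{spread}) for every finite-dimensional $W$.}

Let $r_k=\dim(W\cap\mathcal U_k)$, and suppose that $\sum_kw_kr_k>\lambda\dim W$. Choose sequences $z_{k,1},\ldots,z_{k,r_k}\in m_k\Z$ whose images form a basis of $W\cap\mathcal U_k$. Let $Z\subseteq\mathcal D$ be the span of all of them. Put $n=\dim Z$ and $d=\dim y(Z)$, so that $1\le n\le\sum_kr_k$ and $d\le\dim W$. Choose a basis $\mathbf x=(x_1,\ldots,x_n)$ of $Z$ consisting of integer sequences, with $n-d$ of them in $\mathcal S$.

At $\infty$, take the coordinate forms. At $p_k$, take the $r_k$ independent rational forms that express the $z_{k,i}$ in terms of $\mathbf x$, and complete them to a basis with coordinate forms. These forms do not vary along the sequence. Since $|z_{k,i}|_{p_k}\le1/m_k$ and $|x_i|_{p_k}\le1$, the double product in the Subspace Theorem is
$$
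O\Big(D^d\Delta^{n-d}\prod_km_k^{-r_k}\Big)=O\Big((D/\Delta)^{\dim W}\prod_k(m_k/\Delta)^{-r_k}\Big).
$$
By our supposition, this is at most $\Gamma^{-3\eta}\le\|\mathbf x\|_\infty^{-\eta}$ for some fixed $\eta>0$.

If $n=1$, this is impossible, because $|x|\prod_k|x|_{p_k}\ge1$ for a nonzero integer $x$, so the double product is bounded away from zero. If $n\ge2$, the Subspace Theorem places $\mathbf x$ in one fixed proper subspace of $\Q^n$. This contradicts the linear independence of the sequences $x_1,\ldots,x_n$.

\noindent\textbf{3) Matching the two sets.}

Put $\delta=2\tau$, so that elements of the same set are more than $4L\delta$ apart. Regard the two sets as disjoint vertex sets. Join $a$ to $b$ in $E_k$ if $a-b$ is within $\delta$ of a multiple of $m_k$. Because the sets can produce the same $\tilde R_k$, no vertex is isolated. The span $U_k$ of the edge vectors lies in $\mathcal U_k$, so the $U_k$ are $\rho$-spread.

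Suppose that $u$ and $v$ are tied by means of an index set $I$. Summing along a simple path gives
$$
u-v=\sum_{k\in I}z_k+\xi,\qquad z_k\in m_k\Z,\quad y(z_k)\in U_k,\quad|\xi|\le(2L-1)\delta .
$$
Since $y(u)=y(v)$ and the sum of these $U_k$ is direct, each $y(z_k)$ is zero. By (\ref{vanish}), each $z_k$ is zero. Thus tied vertices are within $(2L-1)\delta$ of each other, and no two on the same side are tied. Lemma \ref{geom} gives a bijection between tied vertices, which preserves order by separation. Hence
\begin{equation}\label{coarse}
|a_l-b_l|\le(2L-1)\delta,\qquad l=1,\ldots,L .
\end{equation}

\noindent\textbf{4) Improving (\ref{coarse}) to $3\delta$.}

Call $l$ \emph{loose} if $|a_l-b_l|>\delta$. Let $l$ be loose, and let $b_{l'}$ be a neighbor of $a_l$ in $E_k$, with $|a_l-b_{l'}-z|\le\delta$ and $z\in m_k\Z$. By (\ref{coarse}), $|a_l-a_{l'}-z|\le2L\delta$. If $z=0$, separation gives $l'=l$, contrary to looseness. So, by (\ref{vanish}),
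\begin{equation}\label{partner}
y(a_l)-y(a_{l'})\in\mathcal U_k\setminus\{0\}.
\end{equation}
Take $l'$ as the partner of $l$. If two loose indices had the same point and the same partner, (\ref{vanish}) would put the corresponding elements within $4L\delta$ of each other. This is excluded. Therefore, if there were two loose indices, Lemma \ref{cover} with $j=2$ and $|C|=L-2$ would give $2\le\rho L<2$. At most one index is loose.

Suppose finally that $|a_l-b_l|>3\delta$ for this index. For each $k$, choose a neighbor $b_{l'}$ of $a_l$ and a neighbor $a_{l''}$ of $b_l$ in $E_k$. Since $y(a_i)=y(b_i)$ for all $i$, symmetry shows that (\ref{partner}) holds for $l''$ as well as for $l'$. If $l'=l''$, then $a_l-b_l$ is within $3\delta$ of a multiple of $m_k$, because $l'$ is not loose. That multiple is zero by (\ref{coarse}) and (\ref{vanish}), a contradiction.

So, for each $k$, two different indices satisfy (\ref{partner}). By (\ref{spread}) for a line, a given index does so for a set of $k$ of weight at most $\rho$. Hence $2\le\rho(L-1)<2$. This contradiction shows that $|a_l-b_l|\le3\delta=6\tau$ for all $l$, so the sequence of counterexamples cannot exist.
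\end{IEEEproof}

\subsection{Robust Reconstruction and Its Optimality}

Given $\tilde R_1,\ldots,\tilde R_K$, consider all separated $L$-subsets of $\Z_D$ that can produce them. Let $\hat N_l$ be the midpoint of the least and greatest values taken by their $l$th element. Under the hypotheses of Theorem \ref{robust}, every separated set satisfies
\begin{equation}\label{estimate}
|\hat N_l-N_l|\le3\tau,\qquad l=1,\ldots,L .
\end{equation}
For fixed $K$ and $L$, these estimates take time polynomial in $\log\Gamma$. Indeed, there are boundedly many ways to assign the observed remainders to the $L$ integers. Each gives a system of linear inequalities in the $N_l$ and the $KL$ folding integers. Integer programming in fixed dimension takes polynomial time \cite{Lenstra}.

\begin{corollary}\label{tradeoff}
Fix $K$ and $L$, and let $p_K$ be the $K$th prime. Let $F_L(K,m,\tau)$ be the largest $D$ for which some $K$ moduli not exceeding $m$ admit an estimator satisfying (\ref{estimate}) for all separated $L$-subsets of $\Z_D$. As $m\to\infty$, uniformly for $0\le\tau\le m/p_K$,
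$$
\Delta\,(m/\Delta)^{K/\kappa}\,m^{-o(1)}\le F_L(K,m,\tau)\le8L(L+7)\,\Delta\,\lceil m/\Delta\rceil^{\lceil K/\kappa\rceil}.
$$
\end{corollary}

\begin{IEEEproof}
For the lower bound, let $m_k$ be the largest power of the $k$th prime not exceeding $m$. Then $m_k>m/p_K\ge\tau$, and Theorem \ref{robust} applies. For the upper bound, use Lemma \ref{converse} with $S=8L\tau+1\le8L\Delta$. Its two sets are separated, and their $l$th elements differ by at least $S>6\tau$ for some $l$.
\end{IEEEproof}

For $L\ge5$, neither the knowledge of $L$ nor the requirement of some separation can be dropped. To see this, let $K\le(L-1)s$, and split the moduli into $L-1$ groups of size at most $s$. Let $\C$ consist of $L-1$ distinct integers in $[m^s,(L+1)m^s]$, the $i$th divisible by the moduli in the $i$th group. Then $\C$ and $\C\cup\{0\}$ have the same residue sets. If $\tau\ge1$, the $L$-set $\C\cup\{1+\max\C\}$ can also produce them. Without either assumption, the range is therefore $O(m^{\lceil K/(L-1)\rceil})$, and $L-1>\kappa$.

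\section{Application to Frequency Determination}\label{sec5}

Suppose that $L$ tones with distinct integer frequencies are observed by $K$ samplers with rates at most $m$. As in \cite{Xia99}, \cite{Li}, only the positions of the spectral peaks are used, and tones that share a position do not cancel. Theorem \ref{main} gives the exact number of samplers needed to exceed a given integer power of the sampling rate.

\begin{corollary}
Fix $K$, $L$, and a positive integer $s$. The ratio $F_L(K,m)/m^s$ is unbounded in $m$ if and only if $K\ge\lfloor\kappa s\rfloor+1$.
\end{corollary}

The classical bound guarantees this only for $K\ge Ls+1$. The case $s=1$ asks when an arbitrarily large undersampling ratio is possible at all. The numbers of samplers in that case are as follows.

\begin{center}
\begin{tabular}{l|ccccccccc}
Number of tones $L$&2&3&4&5&6&7&8&9&10\\ \hline
Sufficient by the classical bound&3&4&5&6&7&8&9&10&11\\
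Necessary and sufficient&3&3&4&4&4&5&5&6&6
\end{tabular}
\end{center}

\section{Conclusion}\label{sec6}

For a known number $L$ of integers and $K$ moduli at most $m$, the best dynamic range has exponent between $K/\kappa$ and $\lceil K/\kappa\rceil$ in $m$, where $\kappa=(L+1)/2$ unless $L=2$ or $4$. Typical large primes nearly attain this exponent, and suitable random moduli allow polynomial-time reconstruction. Large powers of fixed primes attain the corresponding robust range for separated integers. We have not determined the exact exponent when $K/\kappa$ is not an integer, nor how small the moduli can be before the gain over $\Gamma^{1/L}$ disappears.

\section*{Appendix}

\subsection{Proof of Lemma \ref{geom}}

We first prove a fact about axis-parallel projections.

\begin{lemma}\label{shadow}
Let $r\ge1$, and let $Y\ne Y'$ be finite subsets of $\Q^r$. Suppose that every axis-parallel line meets $Y$ if and only if it meets $Y'$. Then:

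\noindent 1) $|Y|\ge r$ and $|Y'|\ge r$;

\noindent 2) if $|Y|=|Y'|\le2r-2$, then $r\in\{2,3\}$, $|Y|=2r-2$, and $Y\cap Y'=\emptyset$.
\end{lemma}

\begin{IEEEproof}
Assume by symmetry that $Y\setminus Y'$ contains a point. The $r$ axis-parallel lines through it contain $r$ distinct points of $Y'$, so $|Y'|\ge r$. Then either $Y\supseteq Y'$, or the same argument applies with the sets exchanged. This proves 1).

We prove 2) by induction on $r$. The case $r=1$ is vacuous. Slice both sets according to the last coordinate. Each slice satisfies the line condition in $\Q^{r-1}$.

Suppose that the sets differ in at least two slices. By 1), each such slice contains at least $r-1$ points of each set. Hence exactly two slices are nonempty, and each contains exactly $r-1$ points of each set. If $r=2$, the sets are disjoint. If $r\ge3$, the induction hypothesis applies to each slice and gives $r-1=2r-4$ and disjointness. Thus 2) holds.

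Suppose that the sets differ in only one slice. They then have the same size $\ell$ in it. Let $\sigma\ge2$ be the size of their symmetric difference. The line in the last direction through each of these $\sigma$ points contains a point of $Y\cap Y'$ in another slice. Hence $|Y|\ge\ell+\sigma$. By induction, either $\ell\ge2r-3$, or $\ell=2r-4\ge2$ and $\sigma=2\ell\ge4$. In both cases $|Y|\ge2r-1$, contrary to the hypothesis.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{geom}]
If some $U_k$ is zero, every edge of $E_k$ joins tied vertices. Two edges with a common endpoint would tie two vertices on one side. So $E_k$ is the required matching. We now assume that every $U_k$ is nonzero.

Let $V$ be the span of all differences $y_u-y_v$, and let $d=\dim V$. Modulo $U_k$, every point coincides with one of the $L$ points of $A$. Hence $\dim U_k\ge d-L+1$. If no $U_k$ were a line, we would have
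$$
\dim U_k\ge\max\{2,\ d-L+1\}\ge\frac{2d}{L+1}>\rho d
$$
for all $k$, contradicting (\ref{spread}) for $V$.

Let $W$ be the sum of those $U_k$ that are lines, and let $r=\dim W\ge1$. For every $k$, we have $\dim U_k+\dim(U_k\cap W)\ge2$. Averaging and using (\ref{spread}) for $V$ and $W$ gives $2\le\rho(d+r)$. Since $\rho<2/(L+1)$,
\begin{equation}\label{dr}
d+r\ge L+2 .
\end{equation}

Choose lines $U_{k_1},\ldots,U_{k_r}$ with direct sum $W$. Call the connected components of $E_{k_1}\cup\cdots\cup E_{k_r}$ \emph{pieces}. Let there be $c$ pieces, with nonempty sides $A_i\subseteq A$ and $B_i\subseteq B$. The points of a piece lie in one coset of $W$, so $d-r\le c-1$. By (\ref{dr}),
\begin{equation}\label{excess}
\sum_i(|A_i|-1)=L-c\le L-(d-r+1)\le2r-3 .
\end{equation}

Two vertices of a piece with the same point are tied. Hence $y$ is injective on each $A_i$ and each $B_i$. Identify the coset of a piece with $\Q^r$, using the chosen lines as axes. Since no $E_k$ has an isolated vertex, $y(A_i)$ and $y(B_i)$ meet the same axis-parallel lines. If $y(A_i)=y(B_i)$ for every piece, we have the required bijection. We show that the alternative is impossible.

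If the two sides differ in two pieces, Lemma \ref{shadow} makes the left side of (\ref{excess}) at least $2r-2$. So they differ in exactly one piece, say the first. Then $|A_1|=|B_1|$, and this size is at most $2r-2$ by (\ref{excess}). Lemma \ref{shadow} gives $r\in\{2,3\}$, and the first piece has $4r-4=2^r$ vertices with distinct points.

Equality now holds throughout (\ref{excess}). Thus every other piece consists of two vertices with a common point, $d=L+2-r$, and the $c=d-r+1$ pieces are affinely independent modulo $W$.

\noindent\textbf{Case 1:} $U_k\cap W\ne0$ for every $k$.

Then (\ref{spread}) gives $1\le\rho r$, so $\kappa<r$. This is impossible for $r=2$. If $r=3$, then $L\ge|A_1|=4$, so $\kappa\ge3$, and it is again impossible.

\noindent\textbf{Case 2:} $U_k\cap W=0$ for some $k$.

Consider any such $k$. No edge of $E_k$ joins two vertices of the first piece. Also, no two vertices of the first piece have neighbors in the same other piece. Either event would give a nonzero vector of $U_k\cap W$. So the $2^r$ vertices have neighbors in $2^r$ different pieces, and the corresponding edge vectors are independent modulo $W$. It follows that $\dim U_k\ge2^r$ and $d-r\ge2^r$. The latter means $L\ge6$ if $r=2$, and $L\ge12$ if $r=3$.

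We now have $\dim U_k+(2^r-1)\dim(U_k\cap W)\ge2^r$ for every $k$. Averaging gives
$$
2^r\le\rho\big(d+(2^r-1)r\big).
$$
For $r=2$, this reads $4\le\rho(L+6)$, which forces $L<4$. For $r=3$, it reads $8\le\rho(L+20)$, which forces $L<6$. Both are contradictions.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{model}}

\begin{IEEEproof}
Let $\mathcal X=\Z^n\cap[-X,X]^n$. We have $|\F|\le(3H)^n$, $n^2H\le P$, and $PX\le P^t$. By the standard Chebyshev-type bounds, there are at least $P^{3/4}$ primes in $(P,2P]$ for $P$ this large. Hence two of the chosen primes coincide with probability at most $t^2P^{-3/4}\le P^{-1/4}$.

For every subspace $V\subseteq\Q^n$ spanned by vectors of $\mathcal X$, fix a basis of $V$ inside $\mathcal X$. Let $\Phi_V$ be the matrix of the values $f\cdot v$, where $f\in\F$ indexes the rows and $v$ runs over this basis. Call a prime \emph{bad for $V$} if it divides a nonzero minor of $\Phi_V$. There are at most $(2|\F|)^n$ minors, each of absolute value at most $(n^2HX)^n\le P^{nt}$. So at most $nt(2|\F|)^n\le P^{1/2}$ primes above $P$ are bad for $V$. A random prime is bad for a given $V$ with probability at most $P^{-1/4}$.

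A \emph{pattern} assigns to each $k\in\{1,\ldots,t\}$ a list of $n$ vectors of $\F$. Given a pattern and an index set $I$, call $v\in\mathcal X$ an \emph{$I$-solution} if $p_k\mid f\cdot v$ for every $k\in I$ and every $f$ in the $k$th list. Let $V_I$ be the span of the $I$-solutions. It depends only on the pattern and on the primes indexed by $I$.

Split the indices into $b=\lceil8n/\varepsilon\rceil\le10n/\varepsilon\le t$ blocks, each of size at most $2t/b$. Fix a pattern, a union $I$ of blocks, and a block $\beta$ disjoint from $I$. By independence, the probability that at least $\varepsilon t/(4b)$ indices in $\beta$ carry primes bad for $V_I$ is at most $2^tP^{-\varepsilon t/(16b)}$. There are at most $|\F|^{nt}4^t$ choices of the pattern, $I$, and $\beta$. Moreover,
$$
P^{\varepsilon/(16b)}\ge(3H)^{2n^2}\ge16|\F|^n .
$$
So the probability that any of these events occurs is at most $2^{-t}$. Assume that none occurs and that the primes are distinct.

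Now let $\mathbf x\in\mathcal X$. Choose as the $k$th list a spanning subset of $\{f\in\F:p_k\mid f\cdot\mathbf x\}$ of size at most $n$, padded with zeros. Then $\mathbf x\in V_I$ for every $I$. Start with $I=\{1,\ldots,t\}$, and delete a block whenever its deletion enlarges $V_I$. This happens at most $n$ times, so at most $2nt/b\le\varepsilon t/4$ indices are deleted.

At the end, $V=V_I$ equals $V_{I\setminus\beta}$ for every block $\beta\subseteq I$. Hence each remaining block has fewer than $\varepsilon t/(4b)$ primes bad for $V$. Let $J$ be the set of $k\in I$ for which $p_k$ is not bad for $V$. Then $|J|\ge(1-\varepsilon/2)t$. Define $y(f)$ to be the linear form $v\mapsto f\cdot v$ on $V$. Property 1) holds because $\mathbf x\in V$.

For 2), let $W$ have a basis $y(f_1),\ldots,y(f_w)$ with $f_i\in\F$. The $I$-solutions span $V$, so there are $I$-solutions $v_1,\ldots,v_w$ for which the matrix $\Theta=(f_i\cdot v_j)$ is nonsingular. We have $1\le|\det\Theta|\le(PX)^w$.

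Fix $k\in J$, and put $a_k=\dim(W\cap U_k)$. Take a basis of $U_k$ from the images of the $k$th list. Extend it to a basis of $W+U_k$ by $w-a_k$ of the $y(f_i)$. By Cramer's rule, the other $a_k$ forms $y(f_i)$ are combinations of this basis whose coefficients are ratios of minors of $\Phi_V$. Their denominators are prime to $p_k$. The forms in the $k$th list vanish modulo $p_k$ on each $v_j$. Hence $\Theta$ has rank at most $w-a_k$ modulo $p_k$, and $p_k^{a_k}$ divides $\det\Theta$.

Since the primes are distinct and exceed $P$, we obtain $\sum_{k\in J}a_k\le w\big(2+(1-\varepsilon)t/\kappa\big)$. This gives (\ref{spread}) with
$$
\rho=\frac{2+(1-\varepsilon)t/\kappa}{(1-\varepsilon/2)t},
$$
and $\rho<1/\kappa$ because $t>4\kappa/\varepsilon$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{cover}}

\begin{IEEEproof}
Let $W_0$ be the span of the differences of the points of $T$, so that $\dim W_0\le j-1$. Fix $u_0\in T$, and put $v_c=y_c-y_{u_0}$ for $c\in C$. For $i=1,\ldots,j$, choose a maximal set $C_i\subseteq C\setminus(C_1\cup\cdots\cup C_{i-1})$ whose vectors $v_c$ are independent modulo $W_0$. Let $W_i$ be the sum of $W_0$ and the span of these vectors. Then
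$$
\sum_{i=1}^j\dim W_i\le|C|+j(j-1).
$$
By (\ref{spread}), it suffices to show that $\sum_{i=1}^j\dim(W_i\cap U_k)\ge j$ for every $k$.

This is clear if $U_k\cap W_0\ne0$. Otherwise, every partner lies in $C$. The partners are also distinct. Indeed, a common partner of $u$ and $u'$ would give $y_u-y_{u'}\in U_k\cap W_0=0$, which the hypothesis excludes. Each of the $j$ partners $c$ thus supplies a nonzero vector of $U_k$ in $v_c+W_0$.

If some partner lies outside $C_1\cup\cdots\cup C_j$, its vector belongs to every $W_i$ by maximality. If not, the partners in $C_i$ supply independent vectors of $W_i\cap U_k$ for each $i$. In either case, the sum of the dimensions is at least $j$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Arazi} B. Arazi, ``A generalization of the Chinese remainder theorem,'' \emph{Pacific J. Math.}, vol. 70, no. 2, pp. 289--296, 1977.

\bibitem{Xia99} X.-G. Xia, ``On estimation of multiple frequencies in undersampled complex valued waveforms,'' \emph{IEEE Trans. Signal Process.}, vol. 47, no. 12, pp. 3417--3419, 1999.

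\bibitem{LiaoXia} H. Liao and X.-G. Xia, ``A sharpened dynamic range of a generalized Chinese remainder theorem for multiple integers,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 1, pp. 428--433, 2007.

\bibitem{GuoXia} G. Guo and X.-G. Xia, ``A generalized multidimensional Chinese remainder theorem (MD-CRT) for multiple integer vectors,'' arXiv:2508.12099, 2025.

\bibitem{Wang15} W. Wang, X. Li, X.-G. Xia, and W. Wang, ``The largest dynamic range of a generalized Chinese remainder theorem for two integers,'' \emph{IEEE Signal Process. Lett.}, vol. 22, no. 2, pp. 254--258, 2015.

\bibitem{Li} X. Li, X.-G. Xia, W. Wang, and W. Wang, ``A robust generalized Chinese remainder theorem for two integers,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016; arXiv:1510.03277.

\bibitem{Xiao18} H. Xiao, Y. Huang, Y. Ye, and G. Xiao, ``Robustness in Chinese remainder theorem,'' arXiv:1708.04089, 2017.

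\bibitem{Xiao21} H. Xiao, Y. Zhang, and G. Xiao, ``On the foundation of sparse sensing (Part I): Necessary and sufficient sampling theory and robust remaindering problem,'' arXiv:2108.10423, 2021.

\bibitem{DPSV} A. G. D'yachkov, N. Polyanskii, V. Shchukin, and I. Vorobyev, ``Separable codes for the symmetric multiple-access channel,'' arXiv:1701.06085, 2017.

\bibitem{GK} V. Guruswami and S. Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, vol. 36, no. 2, pp. 161--185, 2016.

\bibitem{BCDZ} J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, ``Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities,'' in \emph{Proc. STOC}, 2026; arXiv:2510.13775.

\bibitem{Bilu} Yu. F. Bilu, ``The many faces of the Subspace Theorem,'' S\'eminaire Bourbaki; arXiv:0907.2098.

\bibitem{BN} D. Bleichenbacher and P. Q. Nguyen, ``Noisy polynomial interpolation and noisy Chinese remaindering,'' in \emph{Proc. EUROCRYPT}, 2000, pp. 53--69.

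\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, Jr., and L. Lov\'asz, ``Factoring polynomials with rational coefficients,'' \emph{Math. Ann.}, vol. 261, pp. 515--534, 1982.

\bibitem{Lenstra} H. W. Lenstra, Jr., ``Integer programming with a fixed number of variables,'' \emph{Math. Oper. Res.}, vol. 8, no. 4, pp. 538--548, 1983.

\end{thebibliography}

\end{document}
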